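\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}
\title{A Short Analysis of Greedy Algorithms for\\
Maximum Entropy Interval Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\p=(p_1,\dots,p_n)$ be a probability distribution with positive
components, and let $1\le m<n$. Cicalese and Vaccaro proposed two greedy
algorithms for dividing $\p$ into $m$ intervals whose sums have nearly maximum
entropy, with stated additive errors of at most $2/(e\ln 2)$ and
$\sqrt3/(e\ln 2)=0.919\ldots$ bits. From one elementary inequality, and without
majorization, we prove the first bound for all $m$ and the second for all
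$m\ne2$. For $m=2$ the second bound is false as stated, as an example with three
symbols shows. Solving that case directly gives a linear time algorithm with
error below $0.908$ bits for every $m$.
\end{abstract}

\section{Introduction}
When an ordered alphabet has to be shrunk by merging neighbouring symbols, one
would like to lose as little information as possible. Let $X$ take values in
$\{1,\dots,n\}$, with $P\{X=i\}=p_i>0$, and let $1\le m<n$. A partition $\Pi$ of
$\{1,\dots,n\}$ into $m$ nonempty intervals, called \emph{classes}, defines a
function $f_\Pi$ that sends each symbol to its class. The distribution $\q$ of
$f_\Pi(X)$ is a \emph{contiguous $m$-aggregation} of $\p=(p_1,\dots,p_n)$. The
information it retains is $I(X;f_\Pi(X))=H(\q)$, where $H$ is the Shannon
entropy in bits. Throughout, $\q^*$ is a contiguous $m$-aggregation of maximum
entropy.

Cicalese and Vaccaro \cite{CV} compute $\q^*$ by dynamic programming in
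$O(n^2m)$ time. Their two theorems concern faster algorithms. The first states
that the output $\q$ of their $O(n)$ time algorithm
\textsc{Greedy-Approximation} satisfies
\begin{equation}\label{eq:first}
H(\q)\ge H(\q^*)-\frac{2}{e\ln 2}.
\end{equation}
The second and stronger one states that the output of their $O(n+m\log m)$ time
algorithm \textsc{Greedy-2} satisfies
\begin{equation}\label{eq:second}
H(\q)\ge H(\q^*)-\frac{\sqrt3}{e\ln 2}.
\end{equation}

Our contribution is a short, self-contained analysis of these same two
algorithms. We prove \eqref{eq:first} for every $m$ and \eqref{eq:second} for
every $m\ne2$. The exception cannot be removed: for $m=2$ the error of
\textsc{Greedy-2} can be arbitrarily close to one bit. That case is easily solved
exactly in linear time, and after this repair \eqref{eq:second} holds for all
$m$. The proof also gives a slightly smaller constant, and it shows that the
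sorting step of \textsc{Greedy-2} can be dropped.

Section~\ref{sec:related} compares our argument with earlier ones.
Section~\ref{sec:lemma} proves the inequality on which it rests.
Section~\ref{sec:greedy} applies the inequality to the two algorithms and treats
the case $m=2$.

\section{Related work}\label{sec:related}
The only earlier analysis of these algorithms that we know of is the original
one \cite{CV}. It sorts $\q$, keeps the components larger than $2/m$, and
replaces the others by their average. The resulting distribution $\tilde\q$ is
shown to be majorized by $\q^*$, with the help of the theorem that every
aggregation of $\p$ majorizes $\p$ \cite{CGV17,CGV18}. Schur concavity then gives
$H(\q^*)\le H(\tilde\q)$, and a bound on $H(\tilde\q)-H(\q)$ is maximized over
the averaged mass. For \eqref{eq:second}, a further argument counts the classes
that can be split and uses the order of the splits to compare the masses of two
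groups of classes.

We compare $\q$ with $\q^*$ directly. This needs no auxiliary distribution, no
majorization, and no information on the number or order of the splits. The
algorithms, the count of classes for the first of them, and the insight that a
heavy symbol alone in its class does no harm are all taken from \cite{CV}. That
insight already appears in the work of Cicalese, Gargano and Vaccaro \cite{CGV18}
on classes that need not be intervals. More recently, Bruno and Vaccaro \cite{BV}
studied a different problem on contiguous aggregations, in which the entropy is
bounded instead of the number of classes.

Our tools are standard. Comparing the entropies of two partitions symbol by
symbol is familiar from the work of Cardinal, Fiorini and Joret on minimum
entropy set cover \cite{CFJ}. The fact that the expected reciprocal probability
equals the size of the support underlies a textbook proof of
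$H(\q)\le\log_2 m$. We add this identity to the objective with a Lagrange
multiplier, in the manner of Everett \cite{Ev}. The function $\varphi_\lambda$
that results is the summand of the generalized I-divergence (see \cite{Cs}).

\section{A bound on the entropy loss}\label{sec:lemma}
The \emph{weight} of a set $C$ of symbols is $w(C)=m\sum_{i\in C}p_i$, so the
whole alphabet has weight $m$. A set with at least two symbols is
\emph{composite}. The \emph{loss} of a partition $\Pi$ into $m$ classes, with
aggregation $\q$, is its error in natural units:
\[
L(\Pi)=\bigl(H(\q^*)-H(\q)\bigr)\ln 2 .
\]

\begin{definition}
For $\lambda>0$, let $\varphi_\lambda(w)=w\ln(w/\lambda)-w+\lambda$. The
\emph{cost} of a class $C$ is
\[
\cost_\lambda(C)=
\begin{cases}
0 & \text{if } |C|=1 \text{ and } w(C)\ge\lambda,\\
\varphi_\lambda(w(C)) & \text{otherwise.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:main}
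For every partition $\Pi$ into $m$ classes and every $\lambda>0$, the loss is at
most the average cost:
\[
L(\Pi)\le\frac1m\sum_{C\in\Pi}\cost_\lambda(C).
\]
\end{lemma}
\begin{proof}
Let $a_i$ and $b_i$ be the weights of the classes containing $i$ in $\Pi$ and in
an optimal partition, respectively. We have $\sum_i p_i/a_i=\sum_i p_i/b_i=1$,
since in either sum each class contributes $1/m$. Hence, with
$g(t)=\ln t+\lambda/t$,
\[
L(\Pi)=\sum_{i=1}^n p_i\ln\frac{a_i}{b_i}
      =\sum_{i=1}^n p_i\bigl(g(a_i)-g(b_i)\bigr).
\]
The function $g$ decreases on $(0,\lambda]$ and increases on $[\lambda,\infty)$.
A class $\{i\}$ of $\Pi$ of weight at least $\lambda$ has
$b_i\ge a_i\ge\lambda$, so it contributes at most $0$ to the last sum. Any other
class, of weight $w$, contributes at most
$\frac wm\bigl(g(w)-g(\lambda)\bigr)=\varphi_\lambda(w)/m$.
\end{proof}

\begin{corollary}\label{cor:cap}
If $\Pi$ has $m$ classes and every composite class has weight at most $c$, then
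$L(\Pi)\le c/e$.
\end{corollary}
\begin{proof}
Take $\lambda=c/e$. A class of weight $w>c$ is a singleton and costs $0$. A class
of weight $w\le c$ costs either $0$ or
$\varphi_\lambda(w)=w\ln(w/c)+c/e\le c/e$.
\end{proof}

\section{The greedy algorithms}\label{sec:greedy}
Both algorithms of \cite{CV} first form at most $m$ classes. They then
\emph{complete} the partition by repeatedly splitting a composite class into two
intervals, until there are exactly $m$ classes. This is possible because $n>m$.
It takes $O(n)$ time if one detaches single symbols from left to right, but our
bounds on the loss hold however the splits are chosen.

\textsc{Greedy-Approximation} scans the symbols from left to right. It adds the
next symbol to the current class if the weight stays at most $2$, and otherwise
starts a new class with that symbol. Two consecutive classes thus have total
weight greater than $2$. If the scan formed more than $m$ classes, they would
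include $\lceil m/2\rceil$ disjoint consecutive pairs, of total weight greater
than $m$. So it forms at most $m$ classes, and the partition is then completed.

\begin{theorem}\label{thm:first}
For all $1\le m<n$, the output $\q$ of \textsc{Greedy-Approximation} satisfies
\[
H(\q)\ge H(\q^*)-\frac{2}{e\ln 2}.
\]
\end{theorem}
\begin{proof}
Every composite class has weight at most $2$, so Corollary~\ref{cor:cap} applies
with $c=2$.
\end{proof}

\subsection{The improved greedy algorithm}
Scan the symbols from left to right, closing the current interval as soon as its
weight exceeds $1$. Call the intervals so closed \emph{runs}. The symbols left at
the end, if any, form the \emph{remainder}, whose weight is at most $1$. To
\emph{cut} a composite run is to separate its last symbol from the preceding
ones. The latter form the \emph{head} of the run, whose weight is also at most
$1$. In these terms, \textsc{Greedy-2} is the following algorithm.
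\begin{enumerate}
\item Take the runs and the remainder as the classes.
\item Cut every composite run of weight greater than $2$.
\item While there are fewer than $m$ classes and some uncut composite run has
weight greater than $3/2$, cut such a run.
\item Complete the partition.
\end{enumerate}
Steps 1 and 2 are the first phase of \cite[Algorithm~2]{CV}. The runs eligible in
Step 3 are its marked components, which it sorts and cuts heaviest
first.\footnote{The pseudocode in \cite{CV} calls the detached symbol the
``largest/last piece''. We take the last one, which keeps the classes contiguous.
The analysis uses only that the rest of the run has weight at most $1$, and this
holds for the largest one too.} We allow any order.

After Step 2, the weight of each run strictly exceeds the number of classes, one
or two, that it has produced. The runs therefore account for at most $m-1$
classes, and the remainder for at most one more. Hence the output has exactly $m$
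classes.

\begin{lemma}\label{lem:second}
Let $\kappa=2\ln2-1=0.3862\ldots$ For all $1\le m<n$, the partition $\Pi$ produced
by \textsc{Greedy-2} satisfies
\[
L(\Pi)\le\max\Bigl\{\frac{3}{2e},\ \frac12+\frac{\kappa}{m}\Bigr\}.
\]
\end{lemma}
\begin{proof}
If no composite run of weight greater than $3/2$ is left uncut after Step 3, then
every composite class of $\Pi$ has weight at most $3/2$, and
Corollary~\ref{cor:cap} gives $L(\Pi)\le 3/(2e)$.

Otherwise Step 3 ends with $m$ classes, and Step 4 does nothing. We use
Lemma~\ref{lem:main} with $\lambda=1$. The function $\varphi_1(w)=w\ln w+1-w$ is
at most $1-w$ on $(0,1]$ and increases on $[1,2]$. Consequently:
\begin{itemize}
\item A cut run has a head of weight $h\le1$ and a last symbol of weight $t$,
with $h+t>1$. Its two classes together cost at most
$(1-h)+\max\{0,1-t\}<1$.
\item An uncut run is a singleton of weight greater than $1$, or has weight in
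$(1,2]$. It costs at most $\varphi_1(2)=\kappa<1/2$.
\item The remainder, if present, costs at most $1$.
\end{itemize}
Allow $1/2$ for each class. Every run stays within its allowance, and the
remainder exceeds its own by at most $1/2$. At least one run is uncut, and it
saves at least $1/2-\kappa$. The total cost is therefore at most $m/2+\kappa$.
\end{proof}

\begin{theorem}\label{thm:second}
For all $1\le m<n$ with $m\ne2$, the output $\q$ of \textsc{Greedy-2} satisfies
\[
H(\q)\ge H(\q^*)-0.908>H(\q^*)-\frac{\sqrt3}{e\ln 2}.
\]
\end{theorem}
\begin{proof}
For $m=1$ there is only one partition. For $m\ge3$, Lemma~\ref{lem:second} gives
$L(\Pi)<0.629<0.908\ln2$, because $3/(2e)=0.5518\ldots$ and
$1/2+\kappa/3=0.6287\ldots$
\end{proof}

\subsection{The case of two classes}
Let $m=2$ and $\p=(\frac12-\varepsilon,\frac12-\varepsilon,2\varepsilon)$, where
$0<\varepsilon<1/8$. The only run is $\{1,2\}$, of weight
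$2-4\varepsilon\in(3/2,2)$, and the remainder is $\{3\}$. There are already two
classes, so \textsc{Greedy-2} cuts nothing and returns
$\q=(1-2\varepsilon,2\varepsilon)$. The optimum is
$\q^*=(\frac12-\varepsilon,\frac12+\varepsilon)$. For $\varepsilon=0.001$ we have
$H(\q)<0.021$ and $H(\q^*)>0.999$, which contradicts \eqref{eq:second}. As
$\varepsilon\to0$ the loss tends to $\ln2=1/2+\kappa/2$, so
Lemma~\ref{lem:second} is tight for $m=2$.

The argument in \cite{CV} does not cover this example because its count of the
classes leaves out the remainder. That count is used to conclude that at least
half of the marked components can be split, whereas here the only marked
component cannot.

The case $m=2$ needs no approximation, however, and so the guarantee
\eqref{eq:second} can be met for every $m$.

\begin{corollary}
For all $1\le m<n$, a contiguous $m$-aggregation $\q$ of $\p$ with
$H(\q)\ge H(\q^*)-0.908$ can be found with $O(n)$ arithmetic operations and
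comparisons.
\end{corollary}
\begin{proof}
If $m=2$, an optimal partition is obtained by choosing the index $j<n$ for which
$p_1+\dots+p_j$ is closest to $1/2$. Otherwise, run \textsc{Greedy-2} with the
runs in Step 3 taken from left to right. Each step is then a single scan, and
Theorem~\ref{thm:second} applies.
\end{proof}

\begin{thebibliography}{9}
\bibitem{BV} R. Bruno and U. Vaccaro, ``Constrained maximum entropy contiguous
aggregations'', arXiv:2608.25533, 2026.
\bibitem{CFJ} J. Cardinal, S. Fiorini, and G. Joret, ``Tight results on minimum
entropy set cover'', \emph{Algorithmica}, vol.~51, pp.~49--60, 2008.
\bibitem{CGV17} F. Cicalese, L. Gargano, and U. Vaccaro, ``$H(X)$ vs.\
$H(f(X))$'', in: \emph{Proc.\ ISIT 2017}, pp.~51--55.
\bibitem{CGV18} F. Cicalese, L. Gargano, and U. Vaccaro, ``Bounds on the entropy
of a function of a random variable and their applications'', \emph{IEEE
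Transactions on Information Theory}, vol.~64, pp.~2220--2230, 2018.
\bibitem{CV} F. Cicalese and U. Vaccaro, ``Maximum entropy interval
aggregations'', in: \emph{Proc.\ ISIT 2018}, pp.~1764--1768. We refer to the
version arXiv:1805.05375.
\bibitem{Cs} I. Csisz\'ar, ``Why least squares and maximum entropy? An axiomatic
approach to inference for linear inverse problems'', \emph{Annals of Statistics},
vol.~19, pp.~2032--2066, 1991.
\bibitem{Ev} H. Everett III, ``Generalized Lagrange multiplier method for solving
problems of optimum allocation of resources'', \emph{Operations Research},
vol.~11, pp.~399--417, 1963.
\end{thebibliography}
\end{document}
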